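# The Number of Pools Needed by Lower Set Recursion for Isotonic Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dykstra's isotonic regression algorithm restricts the problem to lower sets, and it pools points only when they are tied in the solution of the problem at hand. We consider all algorithms built from these two steps that see the data only through the values of their pools and, like Dykstra's, are valid for every strict Cauchy mean. For $n$ points and $k$ violators, $n\ge 2k$, each of them must form at least $2^{k-1}(n-2k+2)-1$ distinct pools on a certain equally weighted least squares problem on a tree. A new algorithm of this kind forms at most $(2^k-1)(n-1)$ pools on any partial order. The lower bound also holds when validity is required only for weighted least squares, provided values are only compared within one problem. If upper sets may be used as well, $(n-1)^2$ pools suffice on every tree.

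Key Words: Isotonic regression, minimal violator, working pools, lower sets, Cauchy mean, lower bound.

AMS Classification numbers 90C20, 68Q17

## 1. Introduction.

Let $X$ be a partially ordered set of $n$ points, with data $g$ and positive weights $w$. The isotonic regression of $g$ is the order preserving function $h$ that minimizes $\sum (g(x)-h(x))^2w(x)$. A point is a *violator* if one of its immediate predecessors, called a *violatee*, has a larger value. To *pool* a set $A$ is to treat it as one point with value
$$Av_w(A)=\sum_{x\in A}g(x)w(x)\Big/\sum_{x\in A}w(x).$$
We write $Av$ when the weights are equal. The number of pools used by the classical methods depends heavily on the order.

i) *Simple orders and rooted trees.* The algorithms of Ayer et al. (1955) and Thompson (1962) never dissolve a pool, so they form at most $n-1$.

ii) *Partial orders, by enumeration.* The minimum lower sets algorithm of Brunk, Ewing and Utz (1957) averages over every lower set, however few violators there are.

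iii) *Partial orders, by recursion.* Let $U(x)=\{y: x\le y\}$. Dykstra (1981) takes a violator $m$ of least value and solves the problem on the lower set $X-U(m)$, using temporary "working" pools. He then pools $m$ permanently with the immediate predecessor that received the largest fitted value, and repeats. The method is intended for nearly isotonic data.

One might hope to make the third method efficient by choosing better lower sets, by abandoning a restricted problem early, by saving working pools, or by finding sharper pooling criteria. To see how much can be gained, we allow all of these at once.

A *problem* is a subset of $X$ divided into pools, which are regarded as its points. Its order is generated by putting $P\le Q$ whenever a member of $P$ precedes a member of $Q$. A *lower set algorithm* is a deterministic procedure that starts from $X$, unpooled, and keeps every problem it derives. At each step it takes one of these problems and does one of the following.

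**(R)** Restrict it to a lower set.

**(P)** Pool a violator with one of its immediate predecessors, or merge several points into a pool formed earlier, provided a partial order results.

Each step (P) must be *sound*: the merged points must be tied in the regression of the problem in which the step is made. They need not be tied in the regression on $X$. The algorithm stops when it has derived a problem on all of $X$ with no violators. Its *cost* is the number of distinct pools of two or more points that it forms. Repeated pools are free, as is all other computation.

We must also say what the algorithm knows about the data. A *mean* is a real function $M$ on the nonempty subsets of $X$ with the strict Cauchy property: for disjoint $A$ and $B$, $M(A\cup B)$ lies strictly between $M(A)$ and $M(B)$ if they differ, and equals them otherwise. We put $g(x)=M(\{x\})$. Weighted averages are means, and this is the usual general setting for pooling (Robertson and Wright (1974, 1980)). We consider two kinds of lower set algorithm.

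a) A *value algorithm* sees the number $M(P)$ for each point and each pool it has formed. It must be sound, and must stop, for every mean.

b) A *comparison algorithm* sees, within each derived problem, how the values of the points are ordered. It must be sound, and must stop, for every weighted average.

Dykstra's algorithm is of both kinds (Lemma 2.3).

Let $C(n,k)$ be the least worst-case cost of a value algorithm on inputs with $n$ points and $k$ violators. Our main result is that, for $k\ge1$ and $n\ge 2k$,
$$2^{k-1}(n-2k+2)-1\;\le\; C(n,k)\;\le\;(2^k-1)(n-1). \tag{1.1}$$
Thus $C(n,k)$ has exact order $2^kn$ when $n\ge 3k$. The lower bound comes from a single least squares input with equal weights, and it holds for comparison algorithms too. The order in that input is a *tree*, by which we mean that its covering graph is a tree, not necessarily a rooted one.

Dykstra also remarks that his procedure can be combined with its dual. Such combinations use upper sets and are not covered by (1.1). We show that they can be exponentially better: with both kinds of restriction, $(n-1)^2$ pools suffice on every tree.

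The closest earlier lower bound we know is that of Best and Chakravarti (1990), who showed that van Eeden's algorithm is exponential in the worst case. It concerns one particular procedure, the one that Dykstra set out to improve. We know of no earlier lower bound for Dykstra's algorithm or for a class containing it. Least squares isotonic regression itself can be solved in polynomial time by network flows (Hochbaum and Queyranne (2003); Spouge, Wan and Wilbur (2003)), so (1.1) is a limit on lower set recursion only.

## 2. Justification of Poolings.

The facts in this section are essentially known. Lemma 2.1 is the minimum lower sets construction; see Barlow et al. (1972) and Robertson and Wright (1980). Lemmas 2.2 and 2.3 adapt Section 2 of Dykstra (1981) to general means. We include the short proofs.

A *lower subset* of $A$ is a lower set for the order restricted to $A$, and similarly for upper subsets.

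**Lemma 2.1.** *Each problem has exactly one isotonic function $h$ such that, for each level set $B=\{h=\lambda\}$,*
$$M(A)\ge\lambda\ge M(A') \tag{2.1}$$
*for all nonempty lower subsets $A$ and upper subsets $A'$ of $B$. For $M=Av_w$, it is the least squares isotonic regression.*

*Proof.* Let $B$ be a largest nonempty lower set minimizing $M$, and let $\lambda=M(B)$. Lower subsets of $B$ have $M\ge\lambda$. If a proper upper subset had $M>\lambda$, joining it to its complement in $B$ would give $M(B)>\lambda$. So (2.1) holds for $B$.

A nonempty lower subset $A$ of the remaining points has $M(B\cup A)>\lambda$, and hence $M(A)>\lambda$. Repeating the construction on the remaining points therefore gives $h$. For averages this is the minimum lower sets algorithm.

By splitting a set along the level sets of $h$, we obtain from (2.1) that
$$\begin{aligned}&M(A)\ge t\ \text{ for nonempty lower subsets $A$ of }\{h\ge t\},\\ &M(A)< t\ \text{ for nonempty upper subsets $A$ of }\{h< t\}.\end{aligned}\tag{2.2}$$
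The same holds with $>$ and $\le$ in place of $\ge$ and $<$. If $h'$ is a second solution, then $\{h'<t\le h\}$ is a lower subset of $\{h\ge t\}$ and an upper subset of $\{h'<t\}$, so it is empty. Hence $h'\ge h$, and symmetry gives equality. ∎

We call $h$ the regression of the problem. Condition (2.1) shows that pooling tied points leaves $h$ unchanged. It also shows that a problem without violators is its own regression.

**Lemma 2.2.** *Let $h$ be the regression of a problem $Y$, let $z\in Y$, and put $\lambda=h(z)$. Let $f_z$ be the regression on $Y-U(z)$, extended by $+\infty$ on $U(z)$. Then $f_z\ge h$, with equality on $\{h<\lambda\}$. In particular, $\{f_z<\lambda\}=\{h<\lambda\}$.*

*Proof.* For real $t$, the set $\{f_z<t\le h\}$ is an upper subset of $\{f_z<t\}$ and a lower subset of $\{h\ge t\}$. By (2.2) it is empty.

If $t\le\lambda$, then $\{h<t\}\subset Y-U(z)$, and the same argument shows that $\{h<t\le f_z\}$ is empty. ∎

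**Lemma 2.3.** *Let $m$ be a violator of least value, and let $v$ maximize $f_m$ among the immediate predecessors of $m$. Then $h(v)=h(m)$.*

*Proof.* Put $\lambda=h(m)$, and suppose that no immediate predecessor is tied with $m$. Then $g(m)\ge\lambda$ by (2.1), and a violatee $v_0$ of $m$ has $h(v_0)<\lambda$. Take $y\ge v_0$ maximal in the level set of $v_0$. By (2.1),
$$g(y)\le h(v_0)<g(m)<g(v_0).$$
On a chain of immediate successors from $v_0$ to $y$, the first point with value below $g(m)$ is a violator. This contradicts the choice of $m$.

So some immediate predecessor has $h=\lambda$, and hence $f_m\ge\lambda$. Then $f_m(v)\ge\lambda$, and Lemma 2.2 gives $h(v)\ge\lambda$. ∎

## 3. The Algorithm.

Dykstra solves a new restricted problem before each permanent pooling. The next lemma avoids this. Once the regression is described on both sides of one point, no further restriction is needed, even though the fitted value at that point is unknown.

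**Lemma 3.1.** *Let $Y$ be an unpooled problem with regression $h$. Suppose an algorithm that sees the values of its pools has found a point $z$ and isotonic functions $e,f:Y\to[-\infty,\infty]$ such that, for the unknown value $\lambda=h(z)$,*

*a) $\{f<\lambda\}=\{h<\lambda\}$, and $f=h$ on this set;*

*b) $\{e>\lambda\}=\{h>\lambda\}$, and $e=h$ on this set.*

*Then it can remove all violators from $Y$ by at most $|Y|-1$ sound poolings.*

*Proof.* The level set of $z$ is $B=\{e\le\lambda\le f\}$. We maintain bounds $a\le\lambda\le b$, starting from $a=e(z)$ and $b=f(z)$. The set
$$P=\{e\le a,\ f\ge b\}$$
contains $z$ and lies in $B$. It will only grow, and until $\lambda$ is found all poolings take place inside it. Thus it remains the intersection of a lower set and an upper set of the pooled problem.

Pool violators in $P$ with violatees in $P$ as long as possible. These steps are sound, and afterwards the values in $P$ are isotonic. Let $\mu$ and $\nu$ be the least and greatest of these values. Then $P$ has a lower subset with mean $\mu$ and an upper subset with mean $\nu$. Put
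$$\beta=\max\{f(x): e(x)\le a,\ f(x)<b\},$$
$$\alpha=\min\{e(x): f(x)\ge b,\ e(x)>a\},$$
where $\max\emptyset=-\infty$ and $\min\emptyset=\infty$.

If $\lambda>\beta$, then $P=B\cap\{e\le a\}$ is a lower subset of $B$. If $\lambda<\alpha$, then $P=B\cap\{f\ge b\}$ is an upper subset of $B$. By (2.1),
$$\lambda>\beta\ \Rightarrow\ \mu\ge\lambda,\qquad\quad \lambda<\alpha\ \Rightarrow\ \nu\le\lambda. \tag{3.1}$$
There are three cases.

1) If $\mu\le\beta$, then (3.1) forces $\lambda\le\beta$. Replace $b$ by $\beta$ and repeat.

2) Otherwise, if $\nu\ge\alpha$, then (3.1) forces $\lambda\ge\alpha$. Replace $a$ by $\alpha$ and repeat.

3) Otherwise $\beta<\mu\le\nu<\alpha$. Now (3.1) excludes both $\lambda>\mu$ and $\lambda<\nu$, so $\lambda=\mu$.

The first two cases enlarge $P$, so the third is eventually reached. At that stage a) and b) determine $h$.

Finally, pool violators with violatees within each level set as long as possible. The values in a level set are then isotonic, and by (2.1) they all equal its level. So no violator remains. Each pooling reduces the number of points by one, which gives the count. ∎

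The restricted solutions also allow us to compare the fitted values of two points without knowing either value. We use this to choose a point $z$ for which $e$ can be read from the data.

**Theorem 3.1.** *There is a value algorithm whose cost is at most $(2^k-1)(n-1)$ for every partial order on $n$ points and every mean with $k$ violators.*

*Proof.* Let $V$ be the set of violators of $X$. The algorithm solves the unpooled problems on the lower sets
$$X-\bigcup_{m\in W}U(m),\qquad W\subset V,$$
in order of increasing size. Let $Y$ be one of them, with regression $h$. Its violators are the points of $V\cap Y$. If there are none, then $h=g$.

Otherwise the function $f_m$ of Lemma 2.2 is already known for each $m\in V\cap Y$. For two such points, that lemma gives
$$h(m)<h(m')\ \Rightarrow\ f_{m'}(m)=h(m)<h(m')\le f_m(m').$$
Consequently $f_{m'}(m)\ge f_m(m')$ implies $h(m)\ge h(m')$. A single pass through $V\cap Y$ therefore finds a violator $z$ at which $h$ is largest. Put $\lambda=h(z)$ and $f=f_z$. Condition a) of Lemma 3.1 holds by Lemma 2.2.

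Let $N$ be the set of $x\in Y$ for which $U(x)\cap Y$ contains no violator. It is an upper set on which $g$ is isotonic. Put $e=g$ on $N$ and $e=-\infty$ elsewhere. We check condition b).

The set $\{e>\lambda\}$ is an upper set on which $g>\lambda$. By the form of (2.2) for $\{h\le\lambda\}$, it cannot meet that set. Conversely, $\{h>\lambda\}$ is an upper set without violators, so it lies in $N$. For $x$ in this set, with level set $B$, we have
$$h(x)\le M(\{y\in B:y\le x\})\le g(x)\le M(\{y\in B:y\ge x\})\le h(x).$$
Thus $e(x)=h(x)$, and b) holds.

Lemma 3.1 now solves $Y$ with at most $n-1$ poolings. At most $2^k-1$ of the sets $Y$ contain a violator. ∎

If upper sets are available, $e$ can be computed in the same way as $f$, and any point will serve as $z$.

**Theorem 3.2.** *Suppose step (R) is extended to allow upper sets as well as lower sets. Then there is an algorithm, otherwise subject to the rules for value algorithms, whose cost on every tree with $n$ points is at most $(n-1)^2$.*

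*Proof.* We use induction on $n$, the case $n=1$ being trivial. Choose a centroid $z$, that is, a point whose deletion leaves components of at most $n/2$ points.

The lower set $X-U(z)$ and the upper set $\{x: x\not\le z\}$ have components that are trees of at most $n/2$ points. Solve these components recursively. By (2.1), their regressions combine to give the regressions on the two sets. Extend the first by $+\infty$ and the second by $-\infty$. By Lemma 2.2 and its dual, the results can be used as $f$ and $e$ in Lemma 3.1.

A component with $c$ points costs at most $(c-1)^2\le c(n/2-1)$. The total cost is therefore at most
$$(n-1)+2(n-1)(n/2-1)=(n-1)^2.\qquad ∎$$

Theorem 3.2 is included for its contrast with the next section. Faster least squares methods for trees are known when the numbers may be used freely (Kolmogorov, Pock and Rolinek (2016)).

## 4. The Lower Bound.

The construction places a point $p$ of large value beneath violators $m_1,\dots,m_s$, each of which has a second violatee $q_j$. In the true solution every $m_j$ is tied with $p$. However, the other violators might pull $p$ so low that $m_j$ belongs with $q_j$ instead. We show by an adversary argument that the only way to exclude this is to pool $p$ with all the other violators first.

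Let $s,r\ge0$. Suppose that $X$ has a lower set $D$ containing distinct points
$$p,\qquad q_1,\dots,q_s,\qquad m_1,\dots,m_s,\qquad y_1,\dots,y_r .$$
Put $H=D\cap U(p)$, and assume the following.

**(A)** For each $j$ we have $p<m_j$, $q_j<m_j$ and $q_j\notin H$, and $\{q_j,m_j\}$ is an upper subset of $D$.

**(B)** We have $p<y_1<\dots<y_r$. The set $\{y_1,\dots,y_r\}$ is an upper subset of $D$, and the only predecessors of $y_i$ in $H$ are $p,y_1,\dots,y_{i-1}$.

Let $\delta=1/(5n)$. Take equal weights and the data
$$g(p)=2n,\qquad g(y_i)=-\delta^{\,i},\qquad g(q_j)=-\delta^{\,r+j},$$
with $g=-1$ on the rest of $H$. Give the rest of $D$ distinct isotonic values in $(-2,-1)$. Give $X-D$ distinct isotonic values greater than $2n$. Then $g<0$ on $D-\{p\}$, and
$$0<Av(A)\le 2n\quad\text{whenever } p\in A\subset D. \tag{4.1}$$

Fix a value algorithm or a comparison algorithm, and run it on this input. Every problem it derives is a problem on a lower set of $X$.

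**Lemma 4.1.** *Each pool of two or more points formed in this run lies in $H$. If such a pool contains $y_i$, it also contains $p,y_1,\dots,y_{i-1}$.*

*Proof.* We use induction on the steps. Consider a problem on $Y$ whose pools have these properties. Let $h=g$ off $H$, and let $h=Av(Y\cap H)$ on $Y\cap H$.

If $Y\cap H$ is nonempty it contains $p$, so $h$ is isotonic by (4.1). The nonempty proper upper subsets of $Y\cap H$ omit $p$ and have negative averages. Their complements in $Y\cap H$ therefore have averages above $Av(Y\cap H)$. Thus (2.1) holds and $h$ is the regression. Its only ties are in $H$, so a sound step stays in $H$.

A pool formed earlier already has the second property. It remains to consider the pooling of a violator with an immediate predecessor, where one of the two is a single point of the chain $y_1,\dots,y_r$. If the predecessor is such a point, then so is the violator, by (B) and the induction hypothesis. So we may suppose that the violator is a single $y_i$.

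Its immediate predecessors can only be the pool of $p$, a single earlier point of the chain, or points with values below $-1$. Only the pool of $p$ can be a violatee. That pool is an immediate predecessor of $y_i$ only if it contains $y_1,\dots,y_{i-1}$, and it is then the only immediate predecessor in $H$. ∎

The next lemma is the main step. In it we count $\{p\}$ as a pool present from the start.

**Lemma 4.2.** *Let $x$ be one of the $m_j$ or $y_i$. Suppose a step in a problem on $Y$ merges $x$, which is a single point of that problem, with other points. Then*
$$E=(Y\cap H)-U(x)$$
*is contained in a pool formed before that step.*

*Proof.* Suppose not. Then $E$ contains $p$ and at least one other point. We construct a second input on which the algorithm makes the same step, and on which that step is unsound.

*New weights.* Let $u=q_j$ if $x=m_j$, and let $u=x$ otherwise. Put $\tau=|g(u)|\le\delta$ and $\theta=-2\tau$. By the choice of the data,
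$$g(v)\le-5n\tau\qquad\text{for } v\in E-\{p\}. \tag{4.2}$$
For a small $\varepsilon>0$, define
$$w(p)=\frac{|E|-3/2}{2n},\qquad w(v)=\frac1{|g(v)|}\quad(v\in E-\{p\}),\qquad w(x)=\varepsilon^2 .$$
Let $w=\varepsilon$ on the rest of $D$, and let $w=1/\varepsilon$ on $X-D$.

The sum of $gw$ over $E$ is $-1/2$. Over a proper subset of $E$ containing $p$, it is at least $1/2$. Each point of $E$ has weight at most $1/(5n\tau)$, so
$$Av_w(E)\le-5\tau/2<\theta .$$

Call a set $A$ *high* if $p\in A\subset D$ and $E\not\subset A$. From the last paragraph and (4.2), all of the following hold once $\varepsilon$ is small enough.

1) If $A$ is high, then $0<Av_w(A)\le2n$.

2) If $A\subset D$, and $A$ either contains $E$ or meets $E$ and omits $p$, then $Av_w(A)<\theta$.

3) If $A\not\subset D$, then $Av_w(A)>2n$.

4) If $x=m_j$, then $Av_w(\{q_j,m_j\})>\theta$.

*A new mean.* Define $M(A)=Av(A)$ if $A$ is high, and $M(A)=Av_w(A)$ otherwise. To check the strict Cauchy property, take disjoint nonempty sets $A$ and $B$, named so that $p\notin B$. Then $B$ is not high. If $A$ is not high, neither is $A\cup B$, and all three values are given by $Av_w$.

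If $A$ is high, there are three possibilities. In each of them we use (4.1), statements 1)–3), and the fact that $g<0$ on $D-\{p\}$.

- If $B\not\subset D$, then $M(A)\le 2n<Av_w(A\cup B)<Av_w(B)$.
- If $A\cup B$ is high, then $M(B)<0<Av(A\cup B)<Av(A)$.
- If $E\subset A\cup B\subset D$, then $Av_w(B)<Av_w(A\cup B)<0<M(A)$.

In every case $M(A\cup B)$ lies strictly between $M(A)$ and $M(B)$. So $M$ is a mean.

*The algorithm sees no difference.* By Lemma 4.1 and our supposition, each pool formed so far is a single point, a set on which $g=-1$, or a high set. On all of these, $M$ agrees with $Av$. A value algorithm therefore makes the same step on the input $M$.

Under $Av_w$, the only value in a derived problem that can change is that of the pool containing $p$. By 1), this value remains above all other values in $D$ and below all values outside $D$. A comparison algorithm therefore makes the same step on the input $Av_w$.

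*The step is unsound.* Both new inputs satisfy 2)–4). Take either one, and let $h$ be the corresponding regression of the problem in which the step is made.

Consider $A=\{v\in Y\cap D: h(v)\ge\theta\}$. It is a lower subset of $\{h\ge\theta\}$, so by (2.2) it is empty or has mean at least $\theta$. If it contains $p$, it contains $E$, since $h$ is isotonic. It follows from 2) that $A$ misses $E$. Thus
$$h<\theta\quad\text{on }E. \tag{4.3}$$

Next suppose that $h(x)<\theta$. By Lemma 4.1, the points of $Y\cap U(u)$ are all single. Hence
$$A'=\{v\in Y\cap U(u):h(v)<\theta\}$$
is an upper subset of $\{h<\theta\}$ in the pooled problem, and it contains $u$ and $x$. By (2.2) its mean is below $\theta$. But $A'$ either contains a point outside $D$, or equals $\{q_j,m_j\}$, or consists of points of the chain with values at least $-\tau$. In each case its mean exceeds $\theta$. We conclude that
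$$h(x)\ge\theta. \tag{4.4}$$

The step merges $x$ with a point of $E$. Indeed, by Lemma 4.1 the new pool contains $p$ if $x=y_i$, and it lies in $E\cup\{x\}$ if $x=m_j$. By (4.3) and (4.4) the step is unsound, which is a contradiction. ∎

**Theorem 4.1.** *If (A) and (B) hold, then every value algorithm and every comparison algorithm has cost at least $2^s(r+1)-1$ on the equally weighted data above.*

*Proof.* The run ends with $H$ as one pool. Otherwise the pool of $p$ would have an immediate successor in $H$ with a negative value, and this would be a violator.

For $S\subset\{1,\dots,s\}$ and $0\le i\le r$, put
$$F=H-\{m_j:j\notin S\}-\{y_\ell:\ell>i\}.$$
Let $P$ be the first pool in the run that contains $F$. We claim that $P=F$.

If not, take $x\in P-F$. It is one of the $m_j$ or $y_\ell$, and $U(x)$ misses $F$. Among the steps leading to the problem in which $P$ first appears, there is one at which $x$ ceases to be single. That step is made in a problem on some $Y\supset P$, and it comes no later than the formation of $P$. By Lemma 4.2, a still earlier pool contains $(Y\cap H)-U(x)$, and hence contains $F$. This contradicts the choice of $P$.

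So all $2^s(r+1)$ sets $F$ occur as pools. At most one of them is a single point. ∎

**Corollary 4.1.** *Let $k\ge1$ and $n\ge2k$. There is a tree with $n$ points, and equally weighted data with exactly $k$ violators, on which every value algorithm and every comparison algorithm has cost at least $2^{k-1}(n-2k+2)-1$.*

*Proof.* Take $s=k-1$ and $r=n-2k+1$. Let $X=D$ consist of the named points only, with the order generated by $p<m_j$, $q_j<m_j$ and $p<y_1<\dots<y_r$. The violators are $m_1,\dots,m_{k-1}$ and $y_1$. ∎

Together with Theorem 3.1, this proves (1.1). For $n=2k$, every lower set algorithm of either kind forms at least $2^{n/2}-1$ pools on this tree, while the algorithm of Theorem 3.2 forms at most $(n-1)^2$.

The requirement in (P) that the upper point be a violator was used only to control the chain $y_1,\dots,y_r$. Taking $r=0$, the bound $2^s-1$ therefore holds even if any point may be pooled soundly with an immediate predecessor.

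## 5. Some Examples.

i) *Five points.* The obstacle of Lemma 4.2 can be seen with small numbers. Take $p<m_1>q_1$ and $p<m_2>q_2$, with the following data and fitted values.

| | $p$ | $m_1$ | $q_1$ | $m_2$ | $q_2$ |
|---|---|---|---|---|---|
| data | 12 | 0 | 2 | 0 | 3 |
| fit, all weights 1 | 4 | 4 | 2 | 4 | 3 |
| fit, weight of $m_2$ changed to 22 | 5/8 | 1 | 1 | 5/8 | 5/8 |

An algorithm that has not yet put $m_2$ in a pool cannot tell the two inputs apart. It therefore cannot pool $m_1$ with $p$ in the full problem.

ii) *Tables with three or more factors.* Let $X=\{1,\dots,a\}^2\times\{1,2\}$, $a\ge2$, with the coordinatewise order. Take $D=\{(i,j,\ell):i+j\le a+1\}$ and
$$p=(1,1,2),\qquad q_j=(j,\,a+1-j,\,1),\qquad m_j=(j,\,a+1-j,\,2).$$
Theorem 4.1, with $s=a$ and $r=0$, gives a cost of at least $2^a-1$.

This table has at most $\binom{2a}{a}^2\le16^a$ lower sets, and the algorithm of Theorem 3.1 solves each at most once. The best worst-case cost of a value algorithm on it is therefore $2^{\Theta(a)}$. Compared with enumerating all lower sets, only the constant in the exponent can be improved.

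Similarly, let $X=\{0,1\}^d$ with $d\ge3$, and put $c=\lfloor (d-1)/2\rfloor$. Let $D$ consist of the points with at most $c$ ones among the first $d-1$ coordinates. Take $p=(0,\dots,0,1)$, and use the pairs $(v,0)<(v,1)$ in which $v$ has exactly $c$ ones. Then $s=\binom{d-1}{c}$. With eight binary factors there are 256 cells, and every lower set algorithm of either kind forms at least $2^{35}-1$ pools on the data of Section 4.

We have not obtained an exponential lower bound for two-way tables. Nor have we determined the cost on general partial orders when both lower and upper sets are allowed.
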